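\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}

\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\tOmega}{\tilde\Omega}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\congest}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\clique}{\ensuremath{\mathsf{Congested\ Clique}}\xspace}
\newcommand{\ec}{\ensuremath{\mathsf{EC}}\xspace}
\newcommand{\step}[1]{\par\smallskip\textbf{#1:}}

\title{Nearly Tight Bounds for $(3+\eps)$-Approximate Distributed APSP\\ in Terms of Minimum Degree and Mixing Time}
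\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors, how the randomized complexity of a $(3+\eps)$ approximation for weighted, undirected all-pairs shortest paths (APSP) in the \congest model depends on the minimum degree $\delta$ and the mixing time $\tmix$. Censor-Hillel, Leitersdorf and Polosukhin [SPAA'21] solve this problem in $(n^{1/2}+n/\delta)\cdot\tmix\cdot2^{O(\sqrt{\log n})}$ rounds. Chandra, Chang, Dory, Ghaffari and Leitersdorf [SPAA'24] solve it in $\tO(n^{3/2}/\lambda)$ rounds, where $\lambda$ is the edge connectivity.

For constant $\eps$ and simple, connected graphs with $n$ nodes and polynomially bounded positive integer weights, we prove the following:
\begin{itemize}
\item A $(3+\eps)$ approximation for APSP can be computed in $\tO(n/\lambda+\sqrt n/(1+h))$ rounds, where $h$ is the edge expansion. This is $\tO(n/\lambda+\sqrt n)$ regardless of the mixing time. It is $\tO(n/\delta)$ when $\tmix\le\min\{\delta,\sqrt n\}$, which covers every graph on which the SPAA'21 bound is sublinear.
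\item In terms of $\delta$ and $\tmix$, the algorithm takes $\tO(\min\{n,\ n/\delta+n\tmix/\delta^2+\sqrt n\min\{1,\tmix/\delta\}\})$ rounds. For all $\delta\ge3$ this is worst-case optimal up to polylogarithmic factors, even among algorithms with any fixed approximation factor below $5$.
\item On \emph{every} topology with $\delta\ge3$ and $\min\{\lambda,\tmix\}\le\sqrt n$, the algorithm is within a polylogarithmic factor of the best algorithm designed for that topology.
\end{itemize}
\end{abstract}

\section{Introduction}

The subject of this paper is how much of the bandwidth of a well-connected network can be used for computing distances. We work in the \congest model. The $n$ nodes of a graph proceed in synchronous rounds, and in each round an edge carries $O(\log n)$ bits in each direction. In the all-pairs shortest paths problem (APSP), each node must learn its distance to every other node.

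On general graphs, weighted APSP takes $\tilde\Theta(n)$ rounds, whether it is solved exactly or approximately \cite{Nan14,BN19}. Censor-Hillel, Leitersdorf and Polosukhin \cite[Theorem 1.1]{CLP21} showed that a high minimum degree $\delta$ and a low mixing time $\tmix$ allow a sublinear algorithm. They compute a $(3+\eps)$ approximation in
\begin{equation}\label{eq:old}
(n^{1/2}+n/\delta)\cdot\tmix\cdot2^{O(\sqrt{\log n})}
\end{equation}
rounds. Two other bounds should be set beside \eqref{eq:old}. First, the \clique simulation of \cite[Section 5.2]{CLP21}, applied to the polylogarithmic algorithm of \cite{CDKL19}, already removes the term $n^{1/2}$. Second, Chandra et al.\ \cite{CCDGL24} obtain a $(2k-1)$ approximation in $\tO(n^{1+1/k}/\lambda)$ rounds, where $\lambda$ is the edge connectivity. The best bound that we know of for the factor $3+\eps$ is therefore
\begin{equation}\label{eq:best}
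\min\Big\{\tO(n),\quad\tO(n^{3/2}/\lambda),\quad(n/\delta)\cdot\tmix\cdot2^{O(\sqrt{\log n})}\Big\}.
\end{equation}

Our main result is that the mixing time need not multiply the term $n/\delta$. Let $h$ be the \emph{edge expansion} of the graph, that is, the minimum of $|\partial S|/|S|$ over all sets $S$ with $1\le|S|\le n/2$, where $\partial S$ is the set of edges leaving $S$. Throughout the paper, graphs are simple, connected and undirected, weights are positive integers bounded by a polynomial in $n$, and local computation is free.

\begin{theorem}[$(3+\eps)$-Approximation for APSP in \congest]\label{thm:main}
For every constant $0<\eps<1$, a $(3+\eps)$ approximation for weighted APSP can be computed in the \congest model in
\[
\tO\Big(\frac n\lambda+\frac{\sqrt n}{1+h}\Big)
\]
rounds, w.h.p. The nodes need not know $\lambda$ or $h$.
\end{theorem}

\subsection{Our Contributions}

\subsubsection{Faster Distance Computations}

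To compare Theorem~\ref{thm:main} with \eqref{eq:old}, define
\[
T(n,\delta,\tau)=\min\Big\{n,\ \ \frac n\delta+\frac{n\tau}{\delta^2}+\sqrt n\cdot\min\Big\{1,\frac\tau\delta\Big\}\Big\}.
\]

\begin{corollary}[Minimum Degree and Mixing Time]\label{cor:mix}
The algorithm of Theorem~\ref{thm:main} takes $\tO(T(n,\delta,\tmix))$ rounds. It takes $\tO(n/\lambda)$ rounds if $\min\{\lambda,\tmix\}\le\sqrt n$, and $\tO(n/\delta)$ rounds if $\tmix\le\min\{\delta,\sqrt n\}$.
\end{corollary}

The bound \eqref{eq:old} is below $n$ only if $\tmix\le\min\{\delta,\sqrt n\}$. In this entire range, Corollary~\ref{cor:mix} removes the term $n^{1/2}$ and both multiplicative factors. Up to polylogarithmic factors, Theorem~\ref{thm:main} is never slower than \eqref{eq:best}. The gain over \eqref{eq:best} is subpolynomial when $\tmix$ is polylogarithmic, and it can be as large as $\sqrt n$, as in the following examples.
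\begin{center}
\begin{tabular}{cc|ccc}
$\delta$&$\tmix$&bound \eqref{eq:old}&bound \eqref{eq:best}&Theorem~\ref{thm:main}\\\hline
$n^{1/2}$&$n^{1/2}$&$n^{1+o(1)}$&$\tO(n)$&$\tO(n^{1/2})$\\
$n^{3/4}$&$n^{1/2}$&$n^{1+o(1)}$&$\tO(n^{3/4})$&$\tO(n^{1/4})$\\
$\Theta(n)$&$n^{1/2}$&$n^{1+o(1)}$&$\tO(n^{1/2})$&$\tO(1)$
\end{tabular}
\end{center}
Moreover, for $\lambda\le\sqrt n$ we obtain the factor $3+\eps$ in $\tO(n/\lambda)$ rounds. Within this time, \cite{CCDGL24} obtain the factor $O(\log n/\log\log n)$ for weighted graphs.

\paragraph{Multiple sources.} We reduce APSP to the following result, in which each source may be a set of nodes.

\begin{theorem}[$(1+\eps)$-Approximation for Multiple Sources]\label{thm:batch}
Let $\eps>0$ be a constant. Given $\tO(\sqrt n)$ sets of nodes, every node can learn a $(1+\eps)$ approximation of its distance to each set, together with a member of that set within the reported distance, in $\tO(n/\lambda+\sqrt n/(1+h))$ rounds of the \congest model, w.h.p.
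\end{theorem}

\subsubsection{Matching Lower Bounds}

The lower bounds hold for algorithms that know the topology and, for every assignment of weights, succeed with probability at least $2/3$.

\begin{theorem}[Lower Bound for Every Topology]\label{thm:lb1}
For every constant $\alpha\ge1$ and every graph with $\delta\ge3$, an $\alpha$ approximation for weighted APSP on that graph requires $\Omega(n/(\lambda\log n))$ rounds.
\end{theorem}

\begin{theorem}[Lower Bound for All Parameters]\label{thm:lb2}
For all $3\le\delta\le n$ and $\tau\ge1$, there is a graph with $\Theta(n)$ nodes, minimum degree at least $\delta$ and mixing time $O(\tau\log n)$, on which approximating weighted APSP within any constant $\alpha<5$ requires $\tOmega(T(n,\delta,\tau))$ rounds. If $\delta\ge\sqrt n$, there is also such a graph on which any constant $\alpha<3$ requires $\tOmega(\min\{\delta,\tau\})$ rounds.
\end{theorem}

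By Theorem~\ref{thm:lb1}, our algorithm is nearly optimal on each individual topology with $\delta\ge3$ and $\min\{\lambda,\tmix\}\le\sqrt n$. By Theorem~\ref{thm:lb2}, each term of $T$ is necessary. The last part of Theorem~\ref{thm:lb2}, with $\delta=n$ and $\tau=\sqrt n$, shows that Theorem~\ref{thm:main} cannot hold for any constant factor below $3$.

\subsubsection{The Approach}

The output of APSP consists of $n^2$ values. Moving that many values across the network is what leads to the cost $(n/\delta)\tmix$. Our reduction avoids this. It uses Theorem~\ref{thm:batch} and broadcasts of $\tO(n)$ words, after which each node computes all of its $n$ estimates locally.

A skeleton graph gives Theorem~\ref{thm:batch} with the bound $\tO(n/\lambda+\sqrt n)$. The main task is to divide the second term by $h$, which matters only if $\delta\ge\sqrt n$. Here we must run $\sqrt n$ shortest path computations in fewer than $\sqrt n$ rounds, so an edge cannot carry even one message for each of them. We partition the network into $\tO(n/\delta)$ clusters, each of which routes internally with polylogarithmic overhead. We then copy each edge to a set of clusters that are connected well enough to receive it, and divide the computations on that edge among them. From then on, a step of all the computations together moves only $\tO(n^{3/2})$ words between clusters.

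\paragraph{Roadmap.} Section~\ref{sec:prelim} collects definitions and known tools. Section~\ref{sec:ec} defines an auxiliary model and approximates distances in it. Section~\ref{sec:congest} simulates this model in \congest and proves the upper bounds. Section~\ref{sec:lb} proves the lower bounds, and Section~\ref{sec:disc} lists open questions. Three routine proofs appear in Appendix~\ref{app}.

\subsection{Additional Related Work}

\paragraph{Distances.} For unweighted graphs, \cite{CCDGL24} obtain multiplicative error $3$ and additive error $2$ in $\tO(n/\lambda)$ rounds. We use their tree packing throughout. Estimating a distance through a nearby sampled node is standard, and is also done in \cite{CDKL19,CLP21}. The repeated sampling in our reduction is due to Thorup and Zwick \cite{TZ01}, and the skeleton algorithm follows Nanongkai \cite{Nan14}. The algorithm of Section~\ref{sec:ec} is the streaming algorithm of Assadi, Hoppenworth and Sundaresan \cite{AHS25}, with a different sampling rule. Our lower bounds use the familiar method of encoding a string on one side of a small cut \cite{FHW12,Nan14,CCDGL24}, together with the standard girth argument. A lower bound of $\Omega(n/\lambda)$ appears in \cite{CCDGL24} for all graphs when identifiers are unknown, and for a particular family when they are known.

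\paragraph{Routing and simulation.} Random walks are used for routing in graphs of low mixing time in \cite{GKS17,GL18}, and routing through a random intermediate node goes back to \cite{VB81}. Routing in general networks, with polynomial dependence on the optimal time and a subpolynomial overhead, is studied in \cite{HRG22}. Partitioning a dense network into expanders was introduced to \congest in \cite{CPZ19}. Our simulation splits edges into blocks as in \cite{DLP12}, and assigns work in proportion to degrees as in \cite{CLP21}.

\section{Preliminaries}\label{sec:prelim}

The input is $G=(V,E,w)$ with $V=[n]$ and weights in $\{1,\dots,W\}$, where $n$ and $W=n^{O(1)}$ are known to all nodes. We assume that $n$ is sufficiently large. A \emph{word} has $O(\log n)$ bits, and every message is one word. The notations $\tO$ and $\tOmega$ hide factors polylogarithmic in $n$. An event holds \emph{w.h.p.}\ if its failure probability can be made an arbitrarily small inverse polynomial in $n$, and $c$ denotes a sufficiently large constant.

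We write $d(u,R)$ for the distance from $u$ to a set $R$, and $d^\ell(u,R)$ for this distance over paths of at most $\ell$ edges. Let $\vol(S)=\sum_{v\in S}\deg(v)$. The parameters $\delta,\lambda,h$ and $\tmix$ ignore the weights, and always $\lambda\le\delta$.

The \emph{conductance} $\Phi$ is the minimum of $|\partial S|/\min\{\vol(S),\vol(V\setminus S)\}$ over all cuts. The \emph{spectral gap} is the largest $g$ such that every $f\colon V\to\mathbb R$ satisfies
\[
\sum_{\{u,v\}\in E}(f(u)-f(v))^2\ \ge\ g\cdot\min_a\sum_v\deg(v)(f(v)-a)^2 .
\]
As in \cite{GKS17}, $\tmix$ is the number of steps after which a lazy random walk from any start is at each $v$ with probability $(1\pm1/n)\deg(v)/\vol(V)$. We use the standard bounds $1/\Phi=O(\tmix)$, $\tmix=O(g^{-1}\log n)$ and $g\ge\Phi^2/2$ \cite{LP17}.

\begin{definition}[Query]
A \emph{query} is a set $R\subseteq V$, where each node knows whether it belongs to $R$. A \emph{$\gamma$-answer} gives every node $u$ a pair $(s,x)$ with $s\in R$ and $d(u,s)\le x\le\gamma\cdot d(u,R)$. If $R$ is empty, the answer is $x=\infty$.
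\end{definition}

Thus Theorem~\ref{thm:batch} asks for $(1+\eps)$-answers to a list of $\tO(\sqrt n)$ queries. We rely on the following published results.

\begin{claim}[Broadcast {\cite[Theorems 1 and 2]{CCDGL24}}]\label{cl:broadcast}
In $\tO(n/\lambda)$ rounds, w.h.p., the nodes can construct $\max\{1,\Omega(\lambda/\log n)\}$ edge-disjoint rooted spanning trees of depth $\tO(n/\delta)$, and can make any $\tO(n)$ words globally known. This does not require prior knowledge of $\lambda$.
\end{claim}

\begin{claim}[Expander Decomposition {\cite[Theorem 1.5]{CS20}}]\label{cl:decomp}
In a graph with at most $n$ nodes, one can find in $\tO(1)$ rounds, w.h.p., node-disjoint subgraphs of conductance $\tOmega(1)$ that together contain at least half of the edges.
\end{claim}

\begin{claim}[Spanner \cite{BS07}]\label{cl:spanner}
In $\tO(1)$ rounds, one can compute a subgraph with $O(n\log n)$ edges in expectation that preserves all distances up to a factor $\kappa=O(\log n)$.
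\end{claim}

\begin{claim}[Flows and Schedules \cite{LLR95,AR98,LMR94}]\label{cl:flow}
Consider a set of messages in an undirected multigraph with $K\le n$ nodes. If at most $L|\partial S|$ messages have exactly one end in $S$, for every set $S$, then there is a fractional routing of congestion $O(L\log n)$. Given simple paths of congestion $C$, there is a schedule of $O(C+K)$ steps in which each edge carries at most one message per step.
\end{claim}

The next three claims are proved in Appendix~\ref{app}. The last of them is the bounded-hop technique of \cite{Nan14}.

\begin{claim}[Parameters]\label{cl:param}
Every graph satisfies $h=\Omega(\delta/\tmix)$ and $\lambda\ge\delta\cdot\min\{1,h\}$.
\end{claim}

\begin{claim}[Ranking]\label{cl:rank}
Suppose that the nodes hold $n^{O(1)}$ items, each with a key from a globally known set of $\tO(n)$ keys. In $\tO(n/\lambda)$ rounds, w.h.p., the number of items with each key becomes globally known, and the items with each key receive distinct ranks $1,2,\dots$.
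\end{claim}

\begin{claim}[Bounded Hops]\label{cl:hops}
Let $\gamma>1$ be a constant and $\ell=\lceil\sqrt n\rceil$. Given $\tO(\sqrt n)$ queries, in $\tO(\sqrt n+n/\lambda)$ rounds, w.h.p., every node $u$ obtains for every query $R$ a pair $(s,x)$ with $s\in R$ and $d(u,s)\le x\le\gamma\cdot d^\ell(u,R)$. If $d^\ell(u,R)=\infty$, it may obtain just $x=\infty$.
\end{claim}

\section{The Edge Coordinator Model}\label{sec:ec}

The following auxiliary model separates the shortest path computation from the load balancing. It is related to the Minor-Aggregation model of \cite{ZGYHS22}.

\begin{definition}[The \ec Model]
The \emph{Edge Coordinator} (\ec) model over $G$ has one \emph{coordinator}, and one \emph{agent} for each edge. The agent of $e$ knows $e$ and $w(e)$, and has private memory and randomness. A round has three steps.
\begin{enumerate}
\item The coordinator chooses a word $x_v$ for each $v\in V$.
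\item The agent of $\{u,v\}$ reads $x_u$ and $x_v$, and offers one word to $u$ and one word to $v$.
\item The coordinator learns, for each $v\in V$, the smallest word offered to $v$.
\end{enumerate}
The coordinator starts with one input word for each node and with all globally known information. It ends with one output word for each node.
\end{definition}

The algorithm of \cite{AHS25} repeatedly samples $\tO(n)$ edges from a distribution over all of $E$. These edges may all lie behind one small cut. We instead take equally many samples at each node, which requires a different sampling argument.

\begin{lemma}[Answering a Query in \ec]\label{lem:ec}
Let $\gamma>1$ be a constant. Suppose that the coordinator knows $R\subseteq V$ and a subgraph $H$ that preserves distances up to a factor $\kappa=O(\log n)$. Then it can compute a $\gamma$-answer to $R$ in $\tO(1)$ rounds of the \ec model, w.h.p.
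\end{lemma}

\begin{proofof}{Lemma~\ref{lem:ec}}
Assume that $R\neq\emptyset$. Let $I=\lceil3\kappa\log_2n/(\gamma-1)\rceil$ and $t=\lceil8I\ln((nW+1)n^c)\rceil$. A function $\psi$ \emph{violates} an edge $e=\{u,v\}$ if $|\psi(u)-\psi(v)|>w(e)$. The agent of $e$ keeps an \emph{importance} $q(e)$, initially $1$. We write $q(B)$ for the total importance of a set $B$ of edges, and $q(v)$ for that of the edges at $v$.

\step{Algorithm} In iteration $i=1,\dots,I$, the coordinator obtains for each node $v$ a list of $t$ independent samples, each equal to the incident edge $e$ with probability $q(e)/q(v)$. Let $F$ be the set of all sampled edges. The coordinator computes the distance $D_i(v)$ from each $v$ to $R$ in $H\cup F$, and sends $x_v=D_i(v)$. The importance of each edge violated by $D_i$ is then doubled. The answer for $v$ is $\min_iD_i(v)$, together with a member of $R$ that attains it.

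\step{Sampling} We show that, w.h.p., the edges violated in an iteration have total importance at most $q(E)/I$. For a power of two $\theta\ge1$, let
\[
S_\theta=\{v:q(v)\ge\theta\},\qquad E_\theta=\big\{\{u,v\}\in E:\theta\le\min\{q(u),q(v)\}<2\theta\big\}.
\]
The sets $E_\theta$ partition $E$, and both ends of each edge of $E_\theta$ are in $S_\theta$.

Fix $\theta$ with $S_\theta\ne\emptyset$ and a function $\psi\colon S_\theta\to\{0,\dots,nW\}$. Let $B$ be the set of edges of $E_\theta$ that $\psi$ violates, and suppose that $q(B)>\theta|S_\theta|/(4I)$. Charge each edge of $B$ to an endpoint $v$ with $q(v)<2\theta$, and let $B_v$ be the set charged to $v$. Then
\[
\Pr[F\cap B=\emptyset]\le\prod_v\Big(1-\frac{q(B_v)}{2\theta}\Big)^t\le e^{-t|S_\theta|/(8I)}\le\big((nW+1)n^c\big)^{-|S_\theta|}.
\]
By a union bound over $\theta$ and $\psi$, w.h.p.\ each such $\psi$ violates an edge of $F$. The function $D_i$ violates no edge of $F$. Hence the importance of the edges that it violates is at most
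\[
\sum_\theta\frac{\theta|S_\theta|}{4I}\le\frac1{4I}\sum_v2q(v)=\frac{q(E)}I .
\]

\step{Approximation} It follows that $q(E)\le(1+1/I)^I|E|\le2n^2$ at all times. Each edge is therefore violated at most $3\log_2n$ times. Because of $H$, every edge $e=\{u,v\}$ satisfies $|D_i(u)-D_i(v)|\le\kappa w(e)$ in every iteration. Summing along a shortest path from $R$ to $v$ gives
\[
\sum_{i=1}^ID_i(v)\le(I+3\kappa\log_2n)\cdot d(v,R)\le\gamma I\cdot d(v,R).
\]
Each $D_i(v)$ is the length of a path in $G$, so the output is a $\gamma$-answer.

\step{Round Complexity} One round yields one sample for every node. Independently for each of its endpoints, the agent of $e$ draws $q(e)$ uniform numbers from $[n^c]$ and offers the smallest, followed by $e$ and $w(e)$. This gives the required distribution unless two of the numbers are equal, which w.h.p.\ never happens while $q(E)\le2n^2$. The total is $I(t+1)=\tO(1)$ rounds.
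\end{proofof}

\section{Distance Approximations in the \congest Model}\label{sec:congest}

Section~\ref{sec:routing} gives a routing algorithm for dense graphs, which Section~\ref{sec:sim} uses to simulate the \ec model. Sections~\ref{sec:mssp} and~\ref{sec:apsp} derive Theorems~\ref{thm:batch} and~\ref{thm:main}.

\subsection{Routing in Dense Graphs}\label{sec:routing}

The \emph{ends} of a message are its source and its destination, and the source knows the identifier of the destination. A message from a node to itself need not be sent.

\begin{lemma}[Clusters]\label{lem:clusters}
In $\tO(n/\lambda)$ rounds, w.h.p., all nodes can learn all degrees and a partition of $V$ into $K=\tO(n/\delta)$ \emph{clusters} $V_1,\dots,V_K$ with the following property. Suppose that each message has both ends in one cluster, and that each node $v$ is an end of at most $L\deg(v)$ messages, for a known $L\ge1$. Then the messages can be delivered in $\tO(L)$ rounds, w.h.p.
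\end{lemma}

\begin{proofof}{Lemma~\ref{lem:clusters}}
\textbf{Partition:} Apply Claim~\ref{cl:decomp} repeatedly to the edges that are not yet covered. After $p=O(\log n)$ repetitions, $E$ is partitioned into expanders of conductance $\tOmega(1)$, and each node is in at most $p$ of them. Each node $v$ chooses as its \emph{home} an expander $X$ with $\deg_X(v)\ge\deg(v)/p$. A cluster consists of all nodes with the same home. Since $G$ is simple, a home has more than $\delta/p$ nodes, so $K\le p^2n/\delta$.

Each expander has diameter $\tO(1)$, so its nodes can agree on a name and compute its volume in $\tO(1)$ rounds. Each node then broadcasts its degree and the name of its home. The expanders are edge-disjoint, so they can all perform the following steps simultaneously.

\step{Walks} Fix a home $X$ with stationary distribution $\pi$, and let $\rho=\lceil cpn\log n/\delta\rceil$. Each node $v$ of its cluster starts $\rho\deg_X(v)\ge cn\log n$ independent lazy random walks in $X$. Their common length is $\tO(1)$, and is chosen so that a walk ends at each $z$ with probability within a factor $2$ of $\pi(z)$. A walk is labeled by its start and a serial number, and the nodes record how it passes through them.

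By stationarity, the expected number of walks at a node $y$ never exceeds $\rho\deg_X(y)$. Hence, w.h.p., each edge is crossed by $O(\rho)$ walks at each step, and the walks take $\tO(\rho)=\tO(n/\delta)$ rounds.

Call a node $z$ of $X$ a \emph{hub} if $\pi(z)\ge1/(2n)$. The hubs have total probability at least $1/2$. By a Chernoff bound, for every $v$ in the cluster and every hub $z$, the number of walks from $v$ to $z$ is $\Theta(\rho\deg_X(v)\pi(z))$. We run the walks backwards, so that each node learns which of its walks end at hubs.

\step{Delivery} A message from $u$ to $v$ follows a walk chosen uniformly among those of $u$ that end at hubs. The hub $z$ that it reaches chooses a uniform walk from $v$ to $z$, and the message follows this walk backwards.

The message reaches a given hub $z$ with probability $O(\pi(z))$. Thus, for $y\in\{u,v\}$, it uses a given walk of $y$ with probability $O(1/(\rho\deg_X(y)))$. Since $y$ is an end of at most $Lp\deg_X(y)$ messages, each walk is used $O(Lp/\rho)$ times in expectation. At each step, each edge is therefore crossed by $O(Lp)$ messages in expectation. The messages make independent choices, so this number is $\tO(L)$ w.h.p. There are $\tO(1)$ steps.
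\end{proofof}

\begin{definition}[Load]
The \emph{load} of a set of messages is the least $L\ge1$ such that at most $L|\partial S|$ messages have exactly one end in $S$, whenever $S$ is a single node or a union of clusters.
\end{definition}

Let $Q$ be the multigraph, with loops, obtained by contracting each cluster. If $\delta\ge\sqrt n$ then $K^2=\tO(n)$. In that case we apply Claim~\ref{cl:rank} to the edges, using pairs of clusters as keys. This makes $Q$ globally known, and the endpoints of each edge learn its name in $Q$.

\begin{theorem}[Dense Routing]\label{thm:routing}
If $\delta\ge\sqrt n$, then any set of $n^{O(1)}$ messages with load $L$ can be delivered in $\tO(L+n/\lambda)$ rounds, w.h.p. The nodes need not know $L$.
\end{theorem}

\begin{proofof}{Theorem~\ref{thm:routing}}
\textbf{Schedule:} Use Claim~\ref{cl:rank} to count the messages by source and by destination, and to rank them by their ordered pair of clusters. Now all nodes know $L$ and the induced routing problem in $Q$, and each message has a name in that problem.

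By Claim~\ref{cl:flow}, this problem has a fractional routing of congestion $O(L\log n)$. Choosing a random flow path for each message shows that there are simple paths of congestion $O(L\log n)$. Hence there is a schedule in $Q$ with $O(L\log n+K)$ steps. All nodes compute the same such schedule locally.

\step{Registration} For each cluster $V_i$, a globally known rule assigns to each edge leaving $V_i$ a \emph{registrar} in $V_i$, so that each $v$ is the registrar of at most $\deg(v)$ edges. The endpoint of the edge in $V_i$ sends its identifier to the registrar, using Lemma~\ref{lem:clusters}.

\step{Execution} Whenever a message starts in $V_i$ or enters $V_i$, it is sent to a \emph{holder} $v\in V_i$, chosen independently with probability $\deg(v)/\vol(V_i)$. When the schedule moves it along an edge $e$, it travels from its holder to the registrar of $e$, then to the endpoint of $e$, then across $e$, and then to its new holder. After the last step, the holders send the messages to their destinations.

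\step{Round Complexity} In each step, at most $\vol(V_i)$ messages leave or enter $V_i$, and their identities do not depend on the choice of holders. So, w.h.p., each $v$ is the holder of $\tO(\deg(v))$ of them. It handles $O(\deg(v))$ of them as a registrar or an endpoint. By Lemma~\ref{lem:clusters}, a step takes $\tO(1)$ rounds. At most $L\vol(V_i)$ messages start or end in $V_i$, so the initial and final moves similarly take $\tO(L)$ rounds.
\end{proofof}

\subsection{\ec Simulation in \congest}\label{sec:sim}

\noindent\textbf{Key Principle.} The edges of $G$ are common to all the executions that we simulate, so it pays to copy them to many clusters in advance. We cannot afford to copy all edges to all clusters. The following claim decides which clusters receive which edges.

\begin{claim}[Pieces]\label{cl:pieces}
Let $\phi=1/(6\log_2(3K))$. From $Q$ one can compute a list of \emph{pieces} $(Z,E_Z)$, with $Z\subseteq[K]$, such that the sets $E_Z$ partition $E$ and the following hold.
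\begin{enumerate}
\item Both ends of each edge of $E_Z$ lie in clusters of $Z$, and each cluster is in $O(\log n)$ pieces.
\item For each $i\in Z$, we have $|E_Z|\le(K/\phi)\vol(V_i)$.
\item Suppose that, for each $e\in E_Z$ and $i\in Z$, one message is sent from an endpoint of $e$ to a node of $V_i$. If $S$ is a union of clusters, then at most $(K/\phi)|\partial S\cap E_Z|$ of these messages have exactly one end in $S$.
\end{enumerate}
\end{claim}

\begin{proofof}{Claim~\ref{cl:pieces}}
Let $E'\ne\emptyset$ be the set of edges not yet assigned. For $Y\subseteq[K]$, let $\deg'(Y)$ count the endpoints of edges of $E'$ in the clusters of $Y$, with multiplicity. Set $\mu(Y)=\deg'(Y)+|Y||E'|/K$.

Start with the single part $[K]$. Split a part into nonempty sets $Y,Y'$ whenever $\mu(Y)\le\mu(Y')$ and fewer than $\phi\mu(Y)$ edges of $E'$ join them, and charge $\phi\mu(\{i\})$ to each $i\in Y$. Each time $i$ is charged, the value of $\mu$ on its part is at least halved. This value starts at $3|E'|$ and is always at least $|E'|/K$. Hence at most $3\phi|E'|\log_2(3K)=|E'|/2$ edges are cut in total. Each final part that contains edges of $E'$ forms a piece with these edges. We repeat the process on the cut edges. It ends after $O(\log n)$ repetitions, which gives Property 1.

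Property 2 is immediate if $Z=\{i\}$. Otherwise, $\{i\}$ was not split off, so at least $\phi|E'|/K\ge\phi|E_Z|/K$ edges leave $V_i$.

For Property 3, let $S$ split $Z$ into $Y,Y'$ with $\mu(Y)\le\mu(Y')$. At most $K\deg'(Y)$ messages leave $Y$, and at most $|Y||E'|$ enter it. The sum is $K\mu(Y)$, and at least $\phi\mu(Y)$ edges of $E_Z$ join $Y$ to $Y'$.
\end{proofof}

\begin{theorem}[\ec Simulation in \congest]\label{thm:sim}
If $\delta\ge\sqrt n$, then $\sigma=\tO(\sqrt n)$ executions of an $\tO(1)$-round \ec algorithm can be simulated in $\tO(n/\lambda+\sqrt n/h)$ rounds of the \congest model, w.h.p. Each node provides its own input words and receives its own output words.
\end{theorem}

\begin{proofof}{Theorem~\ref{thm:sim}}
Compute the clusters, the multigraph $Q$ and the pieces, and let $n_i=|V_i|$. By adding dummy executions, assume that $\max\{K,\sqrt n\}\le\sigma\le n/2$. Every assignment below is a fixed function of globally known data.

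\step{Coordinators} Place the $\sigma$ coordinators at distinct nodes, with at most $\lfloor2\sigma n_i/n\rfloor$ of them in $V_i$. This is possible because these quotas are at most $n_i$ and sum to at least $2\sigma-K\ge\sigma$.

\step{Agents} Fix a piece $(Z,E_Z)$, and let $N=\sum_{i\in Z}n_i$ be the number of its nodes. By the same calculation, we can partition the executions into sets $J_i$, $i\in Z$, with $|J_i|\le2\sigma n_i/N$. Cluster $V_i$ runs the agents of $E_Z$ in the executions of $J_i$, as follows.

Let $a=\lceil\sqrt{n_i}\rceil$. Split the $N$ nodes of the piece into $a$ \emph{groups} of size at most $2N/a$. A \emph{block} is the set of edges of $E_Z$ between two given groups, which may be equal. There are at most $a^2\le4n_i$ blocks. Cut each block into as few \emph{chunks} of at most $\lceil|E_Z|/n_i\rceil$ edges as possible. This gives at most $5n_i$ chunks. Assign each chunk to a \emph{host} in $V_i$, so that $v$ hosts at most
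\[
\Big\lfloor\frac{6n_i\deg(v)}{\vol(V_i)}\Big\rfloor\le\frac{6\deg(v)}\delta
\]
chunks. The quotas on the left sum to at least $5n_i$. A host runs the agents of the edges of its chunks in all executions of $J_i$.

To carry this out, the smaller endpoint of each $e\in E_Z$ creates a copy of $e$ for each $i\in Z$. The key of this copy consists of the piece, the index $i$ and the block of $e$. By Property 1 there are $O(n\log n)$ keys overall. Claim~\ref{cl:rank} makes all block sizes globally known, and the rank of a copy determines its chunk. Each copy is then sent to its host.

A node $v$ sends at most $K\deg(v)$ copies. If $v\in V_i$, it receives at most $6\deg(v)(|E_Z|+n_i)/\vol(V_i)$ copies per piece, which is $\tO(K)\deg(v)$ by Property 2. Summing Property 3 over the pieces, at most $(K/\phi)|\partial S|$ copies cross the boundary of a union $S$ of clusters. The load is therefore $\tO(K)$.

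\step{Relays} Fix a piece and $i\in Z$ again. For each group, there are at most $(2N/a)|J_i|\le4\sigma\sqrt{n_i}$ pairs $(u,j)$ with $u$ in the group and $j\in J_i$. Assign to each pair a \emph{relay} in $V_i$, spreading the pairs of each group evenly. A node is then the relay of at most $\lceil4\sigma/\sqrt{n_i}\rceil\le5\sigma/\sqrt{n_i}$ pairs per group, and of at most $10\sigma$ pairs in this piece.

\step{Round Simulation} Let $x_u^j$ be the word that coordinator $j$ chooses for node $u$. It reaches the agents in three transfers.
\begin{enumerate}
\item Coordinator $j$ sends $x_u^j$ to $u$. Each node is an end of at most $n+\sigma$ messages. Let $S$ be a union of clusters, where by symmetry $|S|\le n/2$. At most $\sigma|S|$ messages enter $S$, and at most $(2\sigma|S|/n)\cdot n$ leave it. Since $|\partial S|\ge h|S|$, the load is $O(n/\delta+\sigma/h)$.
\item In each piece that contains its cluster, $u$ sends $x_u^j$ to the relay of $(u,j)$. Each node is an end of $\tO(\sigma)$ messages, so the load is $\tO(1+\sigma/h)$.
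\item The relay of $(u,j)$ in $V_i$ sends $x_u^j$ to the host of each chunk, of this piece and this cluster, whose block involves the group of $u$. Per piece, a relay sends at most $5n_i\cdot2\cdot5\sigma/\sqrt{n_i}=\tO(n)$ messages. A host $v$ receives at most $(6\deg(v)/\delta)\cdot8\sigma\sqrt{n_i}=\tO(n/\delta)\deg(v)$ messages. Both ends of each message are in one cluster, so the load is $\tO(n/\delta)$.
\end{enumerate}
The hosts now compute the offers of their agents. We run the three transfers backwards. In place of $x_u^j$, each node returns the smallest offer to $u$ in execution $j$ that it has computed or received, or $\infty$ if there is none. Every edge has exactly one agent in each execution, so each coordinator learns the correct minima. Inputs and outputs are moved as in the first transfer.

\step{Round Complexity} Apart from $\tO(n/\lambda)$ rounds of preparation, we route $\tO(1)$ sets of messages, each of load $\tO(n/\delta+\sqrt n/h)$. Theorem~\ref{thm:routing} gives the stated bound.
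\end{proofof}

\subsection{A $(1+\eps)$-Approximation for Multiple Sources}\label{sec:mssp}

The following lemma handles graphs of low minimum degree or low expansion.

\begin{lemma}[Queries without Expansion]\label{lem:skeleton}
For every constant $\gamma>1$, one can compute $\gamma$-answers to $\tO(\sqrt n)$ queries in $\tO(n/\lambda+\sqrt n)$ rounds, w.h.p.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:skeleton}}
Each node joins a set $M$ with probability $c\ln n/\sqrt n$, and $M$ is broadcast. Fix a shortest path between each two nodes. W.h.p., $|M|=\tO(\sqrt n)$, and any $\ell=\lceil\sqrt n\rceil$ consecutive nodes on these paths include a node of $M$.

Apply Claim~\ref{cl:hops} to the given queries and to all singletons of $M$. The nodes of $M$ broadcast all the pairs that they obtain, which amounts to $\tO(n)$ words. For a query $R$, node $u$ considers all chains $u,y_1,\dots,y_k,R$ with $k\ge0$ and $y_1,\dots,y_k\in M$. It knows an estimate for each link of such a chain. It outputs the least total estimate, together with the member of $R$ reported for the last link.

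By the triangle inequality, the total is at least the distance from $u$ to that member. The nodes of $M$ split the fixed shortest path from $u$ to a nearest member of $R$ into segments of at most $\ell$ edges. Hence some chain has total estimate at most $\gamma\cdot d(u,R)$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:batch}}
Let $\gamma=1+\eps$. If $\delta<\sqrt n$, then $n/\lambda>\sqrt n$ and Lemma~\ref{lem:skeleton} suffices.

Otherwise, run Claim~\ref{cl:spanner} $O(\log n)$ times and broadcast the smallest spanner, which has $\tO(n)$ edges w.h.p. By Lemma~\ref{lem:ec} and Theorem~\ref{thm:sim}, the queries can then be answered in $\tO(n/\lambda+\sqrt n/h)$ rounds. Run this algorithm and that of Lemma~\ref{lem:skeleton} in alternate rounds, and stop when one of them ends. This is detected over a spanning tree of depth $\tO(n/\delta)$. The theorem follows because $\min\{1,1/h\}\le2/(1+h)$.
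\end{proofof}

\subsection{A $(3+\eps)$-Approximation for APSP}\label{sec:apsp}

Suppose that each node $v$ broadcasts a nearby node $p(v)$ of a sample $A$. The route through $p(v)$ gives a node $u$ a good estimate of $d(u,v)$, unless $u$ is closer to $v$ than $A$ is. Node $u$ must discover these exceptional nodes $v$ by itself, and there may be many of them. Following \cite{TZ01}, we sample again among the nodes $u$ for which this happens.

\begin{proofof}{Theorem~\ref{thm:main}}
Let $\gamma=(1+\eps/3)^{1/5}$. All queries below receive $\gamma$-answers from Theorem~\ref{thm:batch}, and $\tilde d(u,y)$ denotes the value that $u$ receives for the query $\{y\}$. Let $U$ be the set of nodes that have not yet produced their output. We describe a phase in which at least half of $U$ does so.

\step{Pivots} Broadcast $U$. Each node of $U$ joins $A$ with probability $\min\{1,c\sqrt n\ln n/|U|\}$. W.h.p., $A$ is nonempty and $|A|=\tO(\sqrt n)$. Broadcast $A$ and query all its singletons. Every $v\in V$ broadcasts the value $r(v)=\min_{y\in A}\tilde d(v,y)$ and a node $p(v)\in A$ that attains it. Thus $d(v,p(v))\le r(v)\le\gamma\cdot d(v,A)$. Define
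\[
C(u)=\{v:d(u,v)<d(v,A)\},\qquad C'(u)=\{v:d(u,v)<r(v)/\gamma^2\}.
\]
W.h.p., for every $v$, the $\lceil|U|/\sqrt n\rceil$ nodes of $U$ nearest to $v$ include a node of $A$. So $v$ belongs to $C(u)$ for at most $|U|/\sqrt n$ nodes $u\in U$. It follows that $\sum_{u\in U}|C(u)|\le|U|\sqrt n$, and at least half of the nodes $u\in U$ have $|C(u)|\le2\sqrt n$.

\step{Test} Each node joins a set $B$ with probability $c\ln n/\sqrt n$. Broadcast $B$ and query all its singletons. Each $u\in U$ counts the nodes $b\in B$ with $\tilde d(u,b)<r(b)/\gamma$, and declares itself \emph{light} if there are at most $4c\ln n$ of them.

Every counted node is in $B\cap C(u)$, and every node of $B\cap C'(u)$ is counted. By Chernoff bounds, w.h.p., every $u\in U$ with $|C(u)|\le2\sqrt n$ is light, and every light $u$ has $|C'(u)|\le8\sqrt n$.

\step{Isolation} For each of the $O(\log n)$ possible values of $j\ge0$, let $Y_j=\{v:\gamma^j\le r(v)<\gamma^{j+1}\}$. Query $\lceil c\sqrt n\ln n\rceil$ independent random subsets of $Y_j$, each containing every node of $Y_j$ independently with probability $1/\sqrt n$.

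\step{Output} For each $v\ne u$, a light node $u$ outputs the minimum of $\tilde d(u,p(v))+r(v)$ and of all values $x$ for which it has received an answer $(v,x)$. It then leaves $U$.

\step{Approximation} None of these values is below $d(u,v)$. If $r(v)\le\gamma^4d(u,v)$, then
\[
\tilde d(u,p(v))+r(v)\le\gamma\big(d(u,v)+r(v)\big)+r(v)\le3\gamma^5d(u,v)=(3+\eps)\,d(u,v).
\]
Otherwise, $v\in C'(u)$, and $v\in Y_j$ for some $j$. A random subset $R$ of $Y_j$ satisfies $R\cap C'(u)=\{v\}$ with probability at least $n^{-1/2}(1-n^{-1/2})^{8\sqrt n}=\Omega(n^{-1/2})$. Hence, w.h.p., one of the queried subsets does. Let $(s,x)$ be the answer that $u$ receives for it. Since $s,v\in Y_j$,
\[
d(u,s)\le x\le\gamma\cdot d(u,v)<r(v)/\gamma^3<r(s)/\gamma^2 .
\]
Thus $s\in R\cap C'(u)$, which means that $s=v$. The output is then at most $\gamma\cdot d(u,v)$.

\step{Round Complexity} There are $O(\log n)$ phases. Each of them broadcasts $\tO(n)$ words and invokes Theorem~\ref{thm:batch} three times.
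\end{proofof}

\begin{proofof}{Corollary~\ref{cor:mix}}
By Claim~\ref{cl:param}, we have $n/\lambda=O(n/\delta+n\tmix/\delta^2)$ and $1/(1+h)=O(\min\{1,\tmix/\delta\})$. Also $n/\lambda+\sqrt n\le2n$. This gives the first and the last statements. If $\lambda\le\sqrt n$ then $\sqrt n\le n/\lambda$, and if $\tmix\le\sqrt n$ then $\sqrt n\,\tmix/\delta\le n/\lambda$. This gives the second statement.
\end{proofof}

\section{Lower Bounds}\label{sec:lb}

Both proofs use the same standard argument. Suppose that $k$ uniformly random bits are encoded in the weights of edges on one side of a cut with $b$ edges, and can be decoded from the outputs on the other side. Decoding with probability $2/3$ requires $\Omega(k)$ bits to cross the cut, and hence takes $\Omega(k/(b\log n))$ rounds.

\begin{proofof}{Theorem~\ref{thm:lb1}}
Assume that $\lambda\le n/16$, as otherwise the bound is trivial. A connected simple graph with $\delta\ge3$ has a spanning tree with at least $n/4$ leaves \cite{KW91}. One side $S$ of a minimum cut contains at least $n/8$ of these leaves. For at least $n/8-\lambda\ge n/16$ of them, the incident tree edge lies inside $S$. Call these leaves \emph{special}.

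Let $M=\lceil\alpha n\rceil$. The tree edge at each special leaf has weight $1$ or $M$, according to a random bit. The other tree edges have weight $1$, and all remaining edges have weight $M$. Fix $u\notin S$ and a special leaf $v$. If the tree edge at $v$ has weight $1$ then $d(u,v)<n$, and otherwise $d(u,v)\ge\alpha n$. So the output of $u$ determines all the bits.
\end{proofof}

\begin{claim}[Gluing]\label{cl:glue}
Let $G_1,G_2$ be disjoint graphs with $O(n)$ nodes and spectral gap $\Omega(1)$. Join them by $b\ge1$ edges, so that each degree grows by at most a constant factor. The resulting graph has mixing time $O((1+\vol(G_1)/b)\log n)$.
\end{claim}

\begin{proofof}{Claim~\ref{cl:glue}}
Fix $f$, and let $\mathcal E$ be the sum of $(f(u)-f(v))^2$ over all edges. By assumption, there are $a_1,a_2$ with $\sum_{v\in G_i}\deg(v)(f(v)-a_i)^2=O(\mathcal E)$ for $i=1,2$. Each joining edge $\{u,v\}$ with $u\in G_1$ satisfies
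\[
(a_1-a_2)^2\le3\big((a_1-f(u))^2+(f(u)-f(v))^2+(f(v)-a_2)^2\big).
\]
Summing gives $b(a_1-a_2)^2=O(\mathcal E)$. Therefore $\sum_v\deg(v)(f(v)-a_2)^2=O(1+\vol(G_1)/b)\cdot\mathcal E$. So $1/g=O(1+\vol(G_1)/b)$, and the claim follows.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:lb2}}
We give two graphs, and use the one that yields the larger bound.

\step{The First Two Terms} Let $G_1$ and $G_2$ be cliques on $\delta+1$ and $n+1$ nodes. Add $b=\lceil\delta^2/\tau\rceil$ edges between $G_1$ and a fixed set of $\delta+1$ nodes of $G_2$. By Claim~\ref{cl:glue}, the mixing time is $O(\tau\log n)$. The edge connectivity is at most $\min\{b,2\delta+1\}$, so Theorem~\ref{thm:lb1} gives the bound $\tOmega(n/\delta+\min\{n,n\tau/\delta^2\})$.

\step{The Third Term} We may assume that $\delta\ge\sqrt n$, as otherwise this term is at most $n/\delta$. Take a prime $p=\Theta(\sqrt n)$ with $p\ge\sqrt n$, and let $P$ be the point-line incidence graph of the projective plane of order $p$. It has $N=2(p^2+p+1)=\Theta(n)$ nodes, is $(p+1)$-regular, and has girth $6$.

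Let $G_1$ be the union of $P$ and a graph on the same nodes that has spectral gap $\Omega(1)$ and all degrees between $\delta$ and $O(\delta)$. A random graph with edge probability $\min\{1,4\delta/N\}$ has these properties w.h.p. Since $p=O(\delta)$, the graph $G_1$ has them too. Let $G_2$ be a copy of $G_1$, and write $v'$ for the copy of $v$. Join the two graphs by a $\lceil\delta/\tau\rceil$-regular bipartite graph that contains all edges $\{v,v'\}$. By Claim~\ref{cl:glue}, the mixing time is $O(\tau\log n)$.

Choose an integer $M$ with $\alpha(M+1)<5M$, and a uniformly random set $F\subseteq E(P)$. The edges $\{v,v'\}$ have weight $1$, the edges of $F$ in $G_1$ have weight $M$, and all other edges have weight $5M$. Consider an edge $\{u,v\}$ of $P$. If it is in $F$, then $d(u',v)\le M+1$. Otherwise, a simple path from $u'$ to $v$ either uses an edge of weight $5M$ or, by the girth of $P$, uses at least five edges of $F$. So $d(u',v)\ge5M$. The outputs in $G_2$ therefore determine $F$. As $\Omega(N\sqrt n)$ bits must cross $N\lceil\delta/\tau\rceil$ edges, this takes $\tOmega(\sqrt n\min\{1,\tau/\delta\})$ rounds.

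\step{Factors Below 3} Use the same graph, choose $M$ with $\alpha(M+1)<3M$, and draw $F$ from a bipartite subgraph that contains at least half of the edges of $G_1$. For an edge $\{u,v\}$ of this subgraph, $d(u',v)\le M+1$ if it is in $F$, and $d(u',v)\ge3M$ otherwise. Now $\Omega(N\delta)$ bits must cross the cut, which takes $\tOmega(\min\{\delta,\tau\})$ rounds.
\end{proofof}

\section{Discussion}\label{sec:disc}

Three questions remain open. First, when both $\lambda$ and $\tmix$ exceed $\sqrt n$, we prove optimality only in the worst case, and it would be interesting to match the best algorithm on each topology. Second, Theorem~\ref{thm:lb2} does not apply to factors of $5$ or more, for which a smaller power of $n$ may replace $\sqrt n$. Third, our algorithm relies on randomization and on free local computation, for example to find sparse cuts in $Q$. We have not attempted to remove either, or to optimize the polylogarithmic factors.

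\begin{thebibliography}{99}\small

\bibitem{AHS25} S.~Assadi, G.~Hoppenworth, and J.~Sundaresan. Better bounds for semi-streaming single-source shortest paths. arXiv:2507.17841, 2025.

\bibitem{AR98} Y.~Aumann and Y.~Rabani. An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm. \emph{SIAM J. Comput.}, 27(1), 1998.

\bibitem{BS07} S.~Baswana and S.~Sen. A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs. \emph{Random Struct. Algorithms}, 30(4), 2007.

\bibitem{BN19} A.~Bernstein and D.~Nanongkai. Distributed exact weighted all-pairs shortest paths in near-linear time. In \emph{STOC}, 2019.

\bibitem{CDKL19} K.~Censor-Hillel, M.~Dory, J.~H. Korhonen, and D.~Leitersdorf. Fast approximate shortest paths in the congested clique. In \emph{PODC}, 2019.

\bibitem{CLP21} K.~Censor-Hillel, D.~Leitersdorf, and V.~Polosukhin. On sparsity awareness in distributed computations. In \emph{SPAA}, 2021. arXiv:2105.06068.

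\bibitem{CCDGL24} S.~Chandra, Y.-J. Chang, M.~Dory, M.~Ghaffari, and D.~Leitersdorf. Fast broadcast in highly connected networks. In \emph{SPAA}, 2024. arXiv:2404.12930.

\bibitem{CPZ19} Y.-J. Chang, S.~Pettie, and H.~Zhang. Distributed triangle detection via expander decomposition. In \emph{SODA}, 2019.

\bibitem{CS20} Y.-J. Chang and T.~Saranurak. Deterministic distributed expander decomposition and routing with applications in distributed derandomization. In \emph{FOCS}, 2020. arXiv:2007.14898.

\bibitem{DLP12} D.~Dolev, C.~Lenzen, and S.~Peled. ``Tri, tri again'': Finding triangles and small subgraphs in a distributed setting. In \emph{DISC}, 2012.

\bibitem{FHW12} S.~Frischknecht, S.~Holzer, and R.~Wattenhofer. Networks cannot compute their diameter in sublinear time. In \emph{SODA}, 2012.

\bibitem{GKS17} M.~Ghaffari, F.~Kuhn, and H.-H. Su. Distributed MST and routing in almost mixing time. In \emph{PODC}, 2017.

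\bibitem{GL18} M.~Ghaffari and J.~Li. New distributed algorithms in almost mixing time via transformations from parallel algorithms. In \emph{DISC}, 2018.

\bibitem{HRG22} B.~Haeupler, H.~R\"acke, and M.~Ghaffari. Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. In \emph{STOC}, 2022.

\bibitem{KW91} D.~J. Kleitman and D.~B. West. Spanning trees with many leaves. \emph{SIAM J. Discrete Math.}, 4(1), 1991.

\bibitem{LMR94} F.~T. Leighton, B.~M. Maggs, and S.~B. Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica}, 14(2), 1994.

\bibitem{LP17} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. AMS, second edition, 2017.

\bibitem{LLR95} N.~Linial, E.~London, and Y.~Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica}, 15(2), 1995.

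\bibitem{Nan14} D.~Nanongkai. Distributed approximation algorithms for weighted shortest paths. In \emph{STOC}, 2014.

\bibitem{TZ01} M.~Thorup and U.~Zwick. Compact routing schemes. In \emph{SPAA}, 2001.

\bibitem{VB81} L.~G. Valiant and G.~J. Brebner. Universal schemes for parallel communication. In \emph{STOC}, 1981.

\bibitem{ZGYHS22} G.~Zuzic, G.~Goranci, M.~Ye, B.~Haeupler, and X.~Sun. Universally-optimal distributed shortest paths and transshipment via graph-based $\ell_1$-oblivious routing. In \emph{SODA}, 2022.

\end{thebibliography}

\appendix
\section{Preliminaries -- Missing Proofs}\label{app}

\begin{proofof}{Claim~\ref{cl:param}}
Let $1\le|S|\le n/2$. Both sides of the cut have volume at least $\delta|S|$, so $h\ge\delta\Phi=\Omega(\delta/\tmix)$. If $|S|\le\delta$, then $|\partial S|\ge|S|(\delta-|S|+1)\ge\delta$, because $G$ is simple. Otherwise $|\partial S|\ge h|S|\ge h\delta$.
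\end{proofof}

\begin{proofof}{Claim~\ref{cl:rank}}
Spread the keys evenly over the trees of Claim~\ref{cl:broadcast}, so that each tree handles $\tO(n/\lambda)$ keys. For each key, every node tells its parent the number of items in its subtree. The root then sends the total down the tree, along with an interval of ranks. Each node divides its interval among its own items and its children. With pipelining, the number of rounds is proportional to the depth plus the number of keys per tree.
\end{proofof}

\begin{proofof}{Claim~\ref{cl:hops}}
Fix a query $R$ and a power of two $1\le\Delta\le nW$, and let $\mu=(\gamma-1)\Delta/\ell$. Start a wave from all nodes of $R$, in which crossing an edge $e$ takes $\lceil w(e)/\mu\rceil$ steps. Each node forwards only its first arrival, together with the origin $s\in R$, breaking ties by identifier. The wave stops after $\lceil2\ell/(\gamma-1)\rceil+\ell$ steps.

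If the wave reaches $u$ from $s$ at step $t$, then $d(u,s)\le\lfloor\mu t\rfloor$. If $\Delta\le d^\ell(u,R)<2\Delta$, then it reaches $u$ at a step $t\le d^\ell(u,R)/\mu+\ell$, and so $\mu t\le\gamma\cdot d^\ell(u,R)$. Nodes of $R$ are reached at step $0$. Each node keeps its best pair $(s,\lfloor\mu t\rfloor)$ over all $\Delta$.

There are $\tO(\sqrt n)$ waves, and each sends at most one message in each direction of each edge. Node $1$ chooses an independent, uniform starting time in $[\ell]$ for each wave, and broadcasts these times. By a Chernoff bound, w.h.p., each edge carries $\tO(1)$ messages in each of the $O(\ell)$ steps.
\end{proofof}

\end{document}
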